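# GROWING SEMI-SUPERVISED DECISION TREES IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semi-supervised and unsupervised decision trees choose splits that reduce the impurity of the features as well as the labels. With $n$ samples, $p$ features and $q$ label dimensions, the usual algorithm spends $O(np(p+q))$ time per level, and there can be $n-1$ levels. We give an algorithm that grows the entire tree, however deep, in time $\tilde O(n(p+q)/\epsilon^4)$. Every split attains a $1-\epsilon$ fraction of the best gain at its node. This holds for clustering trees, and for classification trees with any amount of supervision provided that some feature has no ties. In all other cases, the additional loss is at most an $\epsilon$ fraction of the gain of a random partition. Under the Strong Exponential Time Hypothesis, neither concession can be dropped. In particular, the exact clustering tree requires time $np^{2-o(1)}$.

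## 1 INTRODUCTION

Decision trees are usually grown greedily: each node takes the split with the largest decrease in impurity, called the gain (Breiman et al., 1984). The same procedure can learn from unlabeled data if the features are counted among the prediction targets. This gives predictive clustering trees (PCTs) (Blockeel et al., 1998) and their semi-supervised version, SSL-PCTs (Levatić et al., 2017).

The price is speed, because each of the $p$ features must now be evaluated against $p+q$ targets. Anonymous (n.d.) builds a semi-supervised learner from such a tree and a similarity graph over its leaves. That work finds that tree growth dominates the run time, restricts its experiments to data with few features, and names faster fitting of unsupervised and semi-supervised PCTs as its main open problem.

There are two obstacles. One is the number of targets, which random projection can reduce at any single node. The other is depth. On one-hot data with $p$ equally frequent categories, every split removes one category, so even a linear-time search at each node takes time $np^2$ overall. For ordinary CART with labels that alternate along a line, every nearly best split removes one sample, and the total is quadratic in $n$. Approximation therefore does not make the tree shallow. A fast algorithm must choose splits without reading the node, and must reuse a projection on nodes that the projection itself helped to choose.

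We overcome both obstacles and grow a tree of nearly best splits in about the time needed to read the data (Theorem 1). The starting point is that the best split of a clustering tree is at least about as good as a random partition. At that accuracy, a typical feature of a node with $N$ samples has only about $\sqrt N$ distinguishable thresholds. Each changes noticeably only about $\sqrt N$ times while a constant fraction of the node is split off, so the total work is linear.

We also show that approximation is necessary. Under the Strong Exponential Time Hypothesis (SETH), no algorithm avoids the quadratic dependence on $p$ for the exact tree, even with fast matrix multiplication (Theorem 2). Moreover, our relative guarantee is unattainable in nearly linear time for general multi-target regression (Theorem 3). Counting the features among the targets thus makes approximate growth easier.

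## 2 RELATED WORK

Fast tree learners can be separated by the error they allow. An *additive* guarantee bounds the lost gain by a fraction of the node's total impurity, while a *relative* guarantee bounds it by a fraction of the best gain. The difference matters for PCTs, where the best split may remove only about a $1/p$ fraction of the impurity.

Sampling methods (Domingos & Hulten, 2000; Tiwari et al., 2022) and dynamic trees with lazy rebuilding (Bressan et al., 2023; Bressan & Sozio, 2024) have additive or gap-dependent guarantees. The closest work is that of Joly et al. (2014), who project the targets randomly and preserve impurities, which gives an additive guarantee. Iosipoi & Vakhrushev (2022) use similar sketches in boosting. Redrawing the projection at every node easily gives a relative guarantee, but multiplies the cost by the depth. We know of no earlier relative guarantee in nearly linear total time, even for supervised classification. Louppe (2014) discusses the quadratic worst case of CART.

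We borrow several tools. Fahrbach et al. (2018) randomize a greedy choice to make it independent of a sketch. We do this with the exponential mechanism (McSherry & Talwar, 2007), implemented by rejection sampling as in fast $k$-means++ seeding (Cohen-Addad et al., 2020). The first part of Lemma 1 builds on a comparison between splits and monotone functions due to Klusowski (2020).

## 3 METHODS

The algorithm follows a path down the tree, deleting from the current node the samples that each split removes. It keeps an estimate of every gain and updates these estimates rarely. The estimates only propose splits, and an exact computation decides whether to accept them.

Let $\mathbb D$ index $n\ge2$ samples with features $\boldsymbol x_i\in\mathbb R^p$. Those in $\mathbb D_L\subseteq\mathbb D$ have labels $\boldsymbol y_i\in\mathbb R^q$. Given scales $c_0,\dots,c_p\ge0$, we use two *channels*. Channel 1 contains all samples, with targets $\boldsymbol z_i=(c_1x_{i,1},\dots,c_px_{i,p})$. Channel 2 contains $\mathbb D_L$, with targets $\boldsymbol z_i=c_0\boldsymbol y_i$.

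For a node $A\subseteq\mathbb D$, let $\mathrm{SS}_k(A)$ be the sum of squared distances of its channel-$k$ targets from their mean, and let $V_k(A)$ be the average. Both are zero if there are no such targets. Write $V=V_1+V_2$. The loss of a tree is the sum of $\mathrm{SS}_1+\mathrm{SS}_2$ over its leaves.

The variance of one-hot labels is their Gini impurity, so this loss includes CART. The SSL-PCT loss with supervision parameter $w$ has $c_j^2=(1-w)/(np\,\mathrm{Var}_j)$ and $c_0^2=w/(|\mathbb D_L|\,\mathrm{Gini})$, with both statistics taken over the whole data set. One convention differs from Anonymous (n.d.). We weight a leaf's label impurity by its share of the labeled samples, rather than of all samples, so the loss is also defined on unlabeled leaves.

A *split* thresholds one feature and divides $A$ into nonempty sets $B$ and $A\setminus B$. Its gain is $g=g_1+g_2$, where, with $A$ and $B$ restricted to channel $k$,

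$$g_k=\frac{\big\|\sum_{i\in B}(\boldsymbol z_i-\bar{\boldsymbol z}_A)\big\|^2}{|B|\,(1-|B|/|A|)}=\|\boldsymbol Z^T\boldsymbol e\|^2. \tag{1}$$

Here $\boldsymbol Z$ has the targets as rows, and $\boldsymbol e$ is the unit vector proportional to $\boldsymbol 1_B-(|B|/|A|)\boldsymbol 1_A$. We set $g_k=0$ if either side misses the channel. The best gain at $A$ is $g^*(A)$.

A node becomes a leaf when $V(A)=0$ or no split exists. Stopping rules based on depth, node size or the gain of the chosen split can be added freely.

We count arithmetic operations. Let $\lambda=\ln(2np)$, and let $\Delta\ge1$ bound the ratio of any two nonzero distances between targets in the same channel. The notation $\tilde O$ hides a factor $\lambda^{O(1)}\log(n\Delta)$, and $C$ is a sufficiently large constant.

### 3.1 A LOWER BOUND ON THE BEST GAIN

In a channel with $N\ge2$ samples, a uniformly random partition into two parts of given sizes has expected gain $\mathrm{SS}_k/(N-1)\ge V_k$. Lemma 1 shows that thresholds do nearly as well, so errors much smaller than $V(A)$ are harmless.

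**Lemma 1.** *Every node with a split satisfies $V_1(A)\le(3+2\ln n)\,g^*(A)$. If the labels are one-hot and some feature has no ties on $\mathbb D_L$, then also $V_2(A)\le16\,g^*(A)$.*

*Proof.* Let $N=|A|$, let $\boldsymbol Z$ hold the centered channel-1 targets, and set $h_t=\sqrt{t(N-t)/N}$. Sort a column $\boldsymbol z$ of $\boldsymbol Z$ as $z_1\le\dots\le z_N$. Then $\boldsymbol z=\sum_{t<N}(z_{t+1}-z_t)h_t\boldsymbol e_t$, where $\boldsymbol e_t$ is the vector in Equation 1 for the last $N-t$ samples. Every nonzero term corresponds to a split, so

$$\|\boldsymbol Z^T\boldsymbol z\|\le\sqrt{g^*}\sum_{t<N}(z_{t+1}-z_t)h_t=\sqrt{g^*}\sum_{t\le N}z_t(h_{t-1}-h_t).$$

Since $|h_t^2-h_{t-1}^2|\le1$, we have $(h_t-h_{t-1})^2\le h_t^{-2}=1/t+1/(N-t)$ for $t<N$. For $t=N$ this square is at most 1. Cauchy–Schwarz gives $\|\boldsymbol Z^T\boldsymbol z\|^2\le(3+2\ln N)g^*\|\boldsymbol z\|^2$. Summing over columns and using $\operatorname{rank}\boldsymbol Z\le N$,

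$$\|\boldsymbol Z\|_F^4/N\le\|\boldsymbol Z^T\boldsymbol Z\|_F^2\le(3+2\ln N)\,g^*\|\boldsymbol Z\|_F^2 .$$

As $V_1=\|\boldsymbol Z\|_F^2/N$, the first claim follows.

For the second, rescale so that $c_0=1$, and sort the labeled samples of $A$ by the feature without ties. By Equation 1, the first $t$ centered labels have a sum of norm at most $\sqrt{tg^*}$. Let a most frequent class have frequency $1-\rho$, so that $V_2\le2\rho$. Assume $\rho>0$, and let $t$ be the first position holding another class.

That sample's centered label has norm at least $1/2$. Hence $1/2\le2\sqrt{tg^*}$, or $g^*\ge1/(16t)$. If $t=1$ we are done, since $V_2\le1$. Otherwise the first $t-1$ samples give $g^*\ge(t-1)\rho^2$. Multiplying the two bounds gives $g^*\ge\rho/\sqrt{32}\ge V_2/16$. $\square$

### 3.2 PHASES

Growth is organized into *phases*. A phase starts at a node $A_0$ and fixes one threshold between each pair of consecutive distinct values of each feature on $A_0$. These thresholds realize every split of every subset of $A_0$. For each threshold, designate a *near side* containing at most half of $A_0$.

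When the current node is split, its near side is removed and starts its own phase. The current phase continues with the remainder $A$, unless for some channel $k$ the set $A$ has less than $3/4$ of the samples that $A_0$ had, or $\mathrm{SS}_k(A)<\mathrm{SS}_k(A_0)/2$. In that case $A$ also starts a new phase.

The two sample counts and the two sums of squares never increase along a path, and each new phase reduces one of them by a constant factor. Each sample therefore belongs to $O(\log(n\Delta))$ phases. Every node split during a phase has $V(A)\ge V(A_0)/2$.

### 3.3 LAZY GAIN ESTIMATES

Fix a phase, a channel $k$, and an accuracy $\eta\le1/100$. For every threshold we maintain an estimate $\hat\phi_k$ of

$$\phi_k=V_k(A_0)+g_k .$$

If $V_k(A_0)=0$, both are zero throughout, so assume otherwise. In this section all sets are restricted to the channel. Let $N=|A_0|$ and define

$$\boldsymbol u_i=\frac{\boldsymbol z_i-\bar{\boldsymbol z}_{A_0}}{\sqrt{V_k(A_0)}},\qquad \ell_i=1+\|\boldsymbol u_i\|.$$

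We call $\ell_i$ the *length* of sample $i$ and write $\ell(I)=\sum_{i\in I}\ell_i$. Since $\sum_i\|\boldsymbol u_i\|^2=N$,

$$\sum_{i\in A_0}\ell_i^2\le4N,\qquad \ell(A_0)\le2N. \tag{2}$$

Let $s(A,B)=\sqrt{g_k/V_k(A_0)}$, so that $\phi_k=V_k(A_0)(1+s^2)$. Lemma 2 (proven in Appendix A) says how far the two sets can move before $s$ changes.

**Lemma 2.** *Let $B\subseteq A\subseteq A_0$ and $B'\subseteq A'\subseteq A_0$, with $|A|,|A'|\ge3N/4$ and $|B|,|B'|\le N/2$. If $1\le t\le|B|<2t$, $\ell(B\triangle B')\le\eta\sqrt t$ and $\ell(A\triangle A')\le\eta N/\sqrt t$, then*

$$|s(A,B)-s(A',B')|\le18\eta\,(1+s(A,B)).$$

For each feature, form two *lists*: the $\lfloor N/2\rfloor$ smallest samples in increasing order, and the $\lfloor N/2\rfloor$ largest in decreasing order. Break ties by index. Each threshold $\theta$ has a side that is a prefix of one of these lists, and we attach it to that list, preferring the first. Write $B_\theta$ for the undeleted part of this prefix. The thresholds attached to a list are consecutive, and their prefixes are nested.

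Draw one normalized random sign matrix $\boldsymbol\Pi$ per channel, with $\lceil C\lambda/\eta^2\rceil$ rows, for the entire run. It preserves the squared norm of any fixed vector within a factor $1\pm\eta$, except with probability $e^{-\Omega(C\lambda)}$ (Achlioptas, 2003). Store each list in a balanced tree holding counts, lengths and sums of $\boldsymbol\Pi\boldsymbol u_i$. To *evaluate* a threshold is to compute $\phi_k$ with the sketched targets in Equation 1. This takes time $O(\lambda^2/\eta^2)$.

A *level* is a power of two $t\le N$. To *refresh* an interval of thresholds at level $t$, evaluate the one with the shortest prefix, say $\theta_0$. Write the result to all $\theta$ in the interval with $\ell(B_\theta\setminus B_{\theta_0})\le\eta\sqrt t/3$, and repeat on the rest. Each such write is a single range assignment.

At the start of the phase, evaluate every threshold. Then delete the samples removed by each split one at a time, in order of index. A threshold whose prefix becomes empty receives its exact value $V_k(A_0)$. After deleting sample $i$, apply two rules at every level $t$.

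- **Local rule.** In each list containing $i$, toss a coin with success probability $\min\{1,C\lambda\ell_i/(\eta\sqrt t)\}$. On success, refresh the thresholds whose prefix contained $i$ and now has size in $[t,3t)$.
- **Global rule.** If the total length deleted in this phase has just reached or passed a new multiple of $\eta N/\sqrt t$, refresh all thresholds whose prefix has size in $[t,3t)$.

The next two lemmas assume that the deletions are independent of the sketch and the coins. Section 3.4 arranges this.

**Lemma 3.** *Except with probability $e^{-10\lambda}$, all estimates satisfy $e^{-100\eta}\le\hat\phi_k/\phi_k\le e^{100\eta}$ throughout the phase.*

*Proof.* Fix a moment and a threshold $\theta$ with nonempty prefix, and take the level with $t\le|B_\theta|<2t$. List the samples deleted from its prefix so far, most recent first.

If their total length is at most $\eta\sqrt t/3$, let $\tau_1$ be the start of the phase. Otherwise, take the shortest initial segment whose length exceeds this amount. Except with probability $e^{-C\lambda/3}$, one of its members triggered the local rule at level $t$, and we let $\tau_1$ be that moment.

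In both cases, the prefix has lost length at most $\eta\sqrt t/3$ since $\tau_1$. Lengths are at least 1, so its size has been in $[t,3t)$ from $\tau_1$ onward. In particular, $\theta$ was written at $\tau_1$.

Let $\tau_2$ be the last application of the global rule at level $t$, or the start of the phase if there was none. If $\tau_2>\tau_1$, then $\theta$ was also written at $\tau_2$. Its last write thus came no earlier than either moment.

That write was an initial evaluation or a refresh at a level below $3t$. It therefore evaluated a pair $(A',B')$ with

$$\ell(B_\theta\triangle B')\le\frac{\eta\sqrt t+\eta\sqrt{3t}}3\le\eta\sqrt t,\qquad\ell(A\triangle A')\le\frac{\eta N}{\sqrt t}.$$

By Lemma 2, $\sqrt{1+s^2}$ at that pair is within a factor $1\pm26\eta$ of its current value. If the sketch was accurate, then $\hat\phi_k/\phi_k$ lies between $(1-26\eta)^2(1-\eta)$ and $(1+26\eta)^2(1+\eta)$, as required. A union bound for the coins and the sketch over the $O(n^2p)$ pairs of moments and thresholds completes the proof. $\square$

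Next we show that the rules cause few evaluations, although a single deletion may cause many.

**Lemma 4.** *For each list and level, the expected number of evaluations caused by the two rules is $O(N\lambda/\eta^2)$.*

*Proof.* A refresh whose longest and shortest prefixes differ by a set $I$ makes at most $1+3\ell(I)/(\eta\sqrt t)$ evaluations.

For a deleted sample $i$, let $J(i)$ be the remaining samples that follow $i$ in the list and have rank below $3t$ just after its deletion. A local refresh caused by $i$ has $I\subseteq J(i)$, and $|J(i)|<3t$. Conversely, a sample $j$ lies in $J(i)$ for fewer than $3t$ choices of $i$, because each such deletion lowers its rank. By Equation 2,

$$\sum_i\sum_{j\in J(i)}\ell_i\ell_j\le\sum_i\sum_{j\in J(i)}\frac{\ell_i^2+\ell_j^2}2\le12tN .$$

The local rule therefore makes at most $N+12tN\cdot3C\lambda/(\eta^2t)=O(N\lambda/\eta^2)$ evaluations in expectation.

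The global rule is applied at most $2\sqrt t/\eta$ times. Each time $|I|<3t$, so $\ell(I)\le\sqrt{12tN}$ by Cauchy–Schwarz. The total is $O(\sqrt{tN}/\eta^2)=O(N/\eta^2)$. $\square$

### 3.4 SPLIT SELECTION

Taking the largest estimate would make later nodes depend on the sketch. We instead sample from a distribution defined by the true gains. Set

$$r=\lceil C\lambda/\epsilon\rceil,\qquad\eta=\frac1{100r},\qquad\phi=\phi_1+\phi_2=V(A_0)+g,\qquad\hat\phi=\hat\phi_1+\hat\phi_2 .$$

Call a threshold *valid* if it splits the current node. Call the estimates *accurate* if $e^{-1}\le(\hat\phi/\phi)^r\le e$ at every valid threshold. The conclusion of Lemma 3 for both channels implies this.

We propose a valid threshold with probability proportional to $\hat\phi^r$. We then compute its exact gain from the samples on its near side $B$ and the stored target sums of $A$, in time $O(|B|(p+q))$. We accept with probability $\min\{1,\phi^r/(e\hat\phi^r)\}$, and otherwise propose again.

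To generate proposals, expand $\hat\phi^r=\sum_a\binom ra\hat\phi_1^a\hat\phi_2^{r-a}$. For each feature and each $a$, keep a segment tree over the thresholds. Its nodes store the sums of

$$1,\qquad\hat\phi_1^a,\qquad\hat\phi_2^{r-a},\qquad\hat\phi_1^a\hat\phi_2^{r-a}$$

over the valid thresholds in their ranges. If either estimate is set to a constant on a node's range, the four new sums follow from the four old ones. Lazy propagation therefore supports a range assignment in time $O(r\lambda)$. A threshold becomes invalid only once, when its near side empties, and is removed at the same cost.

A proposal picks a feature and a value of $a$ using the binomially weighted root sums, then descends one segment tree. This takes time $O(pr+\lambda)$.

**Lemma 5.** *If the estimates are accurate, each valid threshold is selected with probability proportional to $\phi^r$. The expected time is $O(pr+\lambda+(p+q)E|B|)$, where $B$ is the near side of the selected split.*

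*Proof.* All acceptance probabilities equal $\phi^r/(e\hat\phi^r)\in[e^{-2},1]$. Multiplying by the proposal probabilities gives the first claim. The probability of selecting $\theta$ equals its acceptance probability times the expected number of times it is proposed. That expected number is therefore at most $e^2$ times the probability of selecting $\theta$. Summing the costs over $\theta$ gives the second claim. $\square$

### 3.5 COMPUTATIONAL COST

Theorem 1 combines these lemmas.

**Theorem 1.** *For every data set and $\epsilon\in(0,1)$, a complete tree can be grown in time $\tilde O(n(p+q)/\epsilon^4)$ such that, with probability at least $1-1/n$, the split at every internal node $A$ has gain*

$$g\ge(1-\epsilon)\,g^*(A)-\epsilon V(A). \tag{3}$$

*If there are no labels, or if the labels are one-hot and some feature has no ties on $\mathbb D_L$, the same time suffices for $g\ge(1-\epsilon)\,g^*(A)$ at every internal node.*

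*Proof.* Consider an idealized run. It behaves like the algorithm, except that at any node with inaccurate estimates it is given, for free, a valid threshold drawn with probability proportional to $\phi^r$.

Condition on the sketches and on the uniform variables that drive the local rule. By Lemma 5, every split of the idealized run has this same distribution given the earlier splits. The sequence of splits is therefore independent of the sketches and coins, and Lemmas 3 and 4 apply.

There are fewer than $2n$ phases. So, except with probability $4ne^{-10\lambda}$, the estimates are always accurate and the real and idealized runs coincide.

At each node, the idealized run selects a threshold with $\phi<(1-\epsilon/2)\max\phi$ with probability at most $np\,e^{-r\epsilon/2}\le e^{-10\lambda}$. Otherwise

$$g\ge(1-\epsilon/2)g^*(A)-\epsilon V(A_0)/2,$$

which implies Equation 3 because $V(A_0)\le2V(A)$.

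A phase has at most $4p$ lists and $O(\lambda)$ levels. Each evaluation, with its searches and range assignment, costs $O(\lambda^2/\eta^2)$. By Lemma 4, refreshes cost $O(|A_0|p\lambda^4/\eta^4)$ in expectation. Initialization and deletions cost $O(|A_0|(p+q)\lambda^2/\eta^2)$. The near sides removed in a phase are disjoint, so by Lemma 5 selection costs $O(|A_0|(pr+q))$ in expectation.

The targets are sketched once, in time $O(n(p+q)\lambda/\eta^2)$. Since $\sum|A_0|=O(n\log(n\Delta))$ over all phases, the idealized run has expected time $\tilde O(n(p+q)/\epsilon^4)$.

Stop any real run that exceeds four times this bound, and make up to $O(\log n)$ independent attempts. Markov's inequality and a union bound over the attempts give the first claim. For the second, Lemma 1 gives $V\le(19+2\ln n)g^*$, so it suffices to replace $\epsilon$ by $\epsilon/(20+2\ln n)$. $\square$

### 3.6 ENSEMBLES AND UNCERTAIN INPUTS

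Repeated samples are allowed, so Equation 3 holds for bagged trees. To subsample features at a node, restrict the proposals to those features. Equation 3 then holds with $g^*$ taken over the subsample.

Anonymous (n.d.) interprets each input as a distribution, following Good et al. (2022). If each input is replaced by $K$ independent draws from a density centered at it, ties have probability zero. The relative guarantee then holds for every classification or clustering data set, in time $\tilde O(Kn(p+q)/\epsilon^4)$. It concerns the gains on the drawn samples, and we make no claim about the exactly integrated gains.

## 4 LOWER BOUNDS

We assume SETH for randomized algorithms. In the 3-orthogonal-vectors problem, we are given three sets of $S$ vectors in $\{0,1\}^d$, with $d=\lceil\log^2S\rceil$. We must decide whether some triple, with one vector from each set, has $\sum_ka_kb_kc_k=0$. SETH rules out time $O(S^{3-\delta})$ for every $\delta>0$, by the split-and-list reduction of Williams (2005).

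The idea of our reduction is that a deep tree searches over triples: a node, a feature and a threshold.

**Theorem 2.** *Assume SETH, and fix $\delta>0$ and $\kappa\ge1$. No algorithm computes an exactly greedy clustering tree in time $O(np^{2-\delta})$, even for $n=p^{\kappa+o(1)}$ and integer features of $O(\log n)$ bits. This holds both for equal scales $c_j$ and for standardized features.*

*Proof.* We first encode one instance $\mathcal A,\mathcal B,\mathcal C$ of $m\ge2$ vectors each, with all $c_j=1$.

*Samples.* Start at the all-ones vector. For each $a\in\mathcal A$, walk down to $a$ and back, one bit at a time. Call the walk $v^1,\dots,v^{T+1}$. Every $a$ occurs among $v^1,\dots,v^T$, and every $v^i$ dominates some $a$. Replacing $\mathcal A$ by these $T$ vectors therefore preserves the answer.

Prepend a coordinate equal to 1 to each $v^i$ and each $b\in\mathcal B$. For $\mathcal C=\{c^1,\dots,c^m\}$, set $\gamma^t=(1,-2c^t)$ and $\gamma^0=\gamma^{m+1}=0$. With $\odot$ the coordinatewise product, $\langle v^i\odot b,\gamma^t\rangle$ equals 1 for an orthogonal triple and is at most $-1$ otherwise.

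There are four kinds of samples, and each carries an auxiliary vector $\alpha$:

- *Clock* sample $i\le T$ has $\alpha_i=v^i-v^{i+1}$, a signed unit vector.
- The $d+1$ *base* samples carry the standard unit vectors.
- *Probes* $(t,s)$, for $1\le t\le m+1$ and $s\in\mathbb Z_3$, have $\alpha=0$.
- *Dummies*, at least $4d$ times as many as all other samples together, have $\alpha=0$.

The total is $n_0=O(md^2)$. Let $A_i$ contain everything except the clock samples before $i$. Its vectors $\alpha$ sum to $v^i$.

*Features.* Each $b\in\mathcal B$ gives a *test* feature. It equals 0 on clock and base samples whose $\alpha$ lies on a coordinate where $b$ is 1. It equals $t$ on the probes $(t,s)$, and $m+2$ elsewhere.

The other $n_0$ features are the columns of $M\boldsymbol I+\boldsymbol P$, with rows and columns indexed by samples. The nonzero entries of $\boldsymbol P$ are as follows. Clock sample $i$ has diagonal entry $w_i=T+1-i$. The column of probe $(t,s)$ has $-K'$ in row $(t,s)$, has $K'$ in row $(t,s+1)$, and has $K\langle\alpha_j,\gamma^t-\gamma^{t-1}\rangle$ in the row of each clock or base sample $j$.

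*Gains.* By Equation 1, a split has gain $M^2+2M\boldsymbol e^T\boldsymbol P\boldsymbol e$ plus terms independent of $M$. Here $\boldsymbol e^T\boldsymbol P\boldsymbol e=-K'Q_1+KQ_2+Q_3$, with

$$Q_1=\tfrac12\sum_{t,s}(e_{t,s}-e_{t,s+1})^2,\qquad Q_2=\Big\langle\sum_je_j\alpha_j,\ \sum_{t,s}e_{t,s}(\gamma^t-\gamma^{t-1})\Big\rangle,\qquad Q_3=\sum_jw_je_j^2,$$

and $w_j=0$ outside the clock samples. These are polynomially bounded rationals with denominators at most $n_0^3$. Take $K\ll K'\ll M$ to be sufficiently large fixed powers of $n_0$. A split with lexicographically larger $(-Q_1,Q_2,Q_3)$ then has gain larger by at least 1.

Consider the splits of $A_i$ for $i\le T$. One that keeps all probes together has $Q_1=Q_2=0$. A column of $M\boldsymbol I+\boldsymbol P$ can separate probes only if it belongs to a probe $(t,s)$. It then separates $(t,s)$ from $(t,s+2)$, so $Q_1>0$.

The remaining splits cut a test feature $b$ just above some $t\in\{1,\dots,m\}$. They have $Q_1=0$, and $Q_2$ has the sign of

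$$\langle v^i\odot b,\gamma^t\rangle-\beta\langle v^i,\gamma^t\rangle,$$

where $\beta\le1/(4d)$ is the fraction of $A_i$ on the lower side. The second term has magnitude at most $1/2$. So $Q_2>0$ if $(v^i,b,c^t)$ is orthogonal, and $Q_2<0$ otherwise.

If the smaller side $B$ of any split holds a fraction $\beta$ of $A_i$, then

$$Q_3=\bar w_{A_i}+(\bar w_B-\bar w_{A_i})\frac{1-2\beta}{1-\beta},$$

where bars denote averages. This is uniquely maximized by $B=\{i\}$, which column $i$ realizes with $Q_1=Q_2=0$. Thus the best split of $A_i$ removes sample $i$ exactly when $v^i$ is in no orthogonal triple. The tree begins by removing $1,\dots,T$ in order if and only if the instance has no solution.

*Batching.* Take $R\ge2$ instances, padded with dummies to a common size $n_0$. Stack them on the same $p=n_0+m$ features, adding $\rho M'$ to every entry of instance $\rho$. Here $M'\gg M$ is a large power of $n=Rn_0$.

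At a node containing several instances, the leading term of the gain comes from the scalar target $\rho$. An optimal 2-means partition of points on a line, not all equal, is a threshold partition that keeps equal points together. The tree therefore separates the instances first and then solves each one. All feature variances agree up to a factor $1+O(M/M')$, so standardizing changes none of these comparisons.

Finally, divide each of three sets of size $S$ into $R=\max\{2,\lceil S^{1-1/\kappa}\rceil\}$ blocks, and batch the $R^3$ instances into $R^2$ data sets. We may assume $\delta\le1$. An $O(np^{2-\delta})$ algorithm solves them all in time $S^{3-\delta/\kappa+o(1)}$, contradicting SETH. $\square$

The gains compared in this proof differ by relative amounts of at least $n^{-O(1)}$. Hence the dependence on $1/\epsilon$ in Theorem 1 cannot be subpolynomial.

Theorem 3 (proven in Appendix B) shows that the term $\epsilon V(A)$ in Equation 3 cannot be removed in general.

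**Theorem 3.** *Assume SETH. For every $\delta>0$ there is an $\epsilon>0$ such that no $O(n^{2-\delta})$-time algorithm grows a supervised regression tree with $g\ge(1-\epsilon)g^*(A)$ at every internal node, even for $p=2$ and $q=O(\log n)$.*

## 5 CONCLUSIONS

Unsupervised and semi-supervised PCTs with nearly best splits can be grown in nearly linear time at any depth, and the same algorithm covers ordinary classification trees. Under SETH, exact growth must remain quadratic in the number of features. Together these results determine how the cost of greedy growth depends on dimensionality.

The results are theoretical. We have not optimized the logarithmic factors or the exponent of $\epsilon$, and both would need to be reduced for practical use. It also remains open whether the exactly integrated gains of fuzzy trees admit a guarantee whose cost is independent of depth.

## REFERENCES

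D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.

Anonymous. Semi-supervised learning of tree-based models using uncertain interpretation of data. Manuscript, n.d.

H. Blockeel, L. De Raedt, and J. Ramon. Top-down induction of clustering trees. *ICML*, 1998.

L. Breiman, J. Friedman, R. Olshen, and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

M. Bressan, G. Damay, and M. Sozio. Fully-dynamic decision trees. *AAAI*, 2023.

M. Bressan and M. Sozio. Fully-dynamic approximate decision trees with worst-case update time guarantees. *ICML*, 2024.

V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler, and O. Svensson. Fast and accurate k-means++ via rejection sampling. *NeurIPS*, 2020.

P. Domingos and G. Hulten. Mining high-speed data streams. *KDD*, 2000.

M. Fahrbach, G. Miller, R. Peng, S. Sawlani, J. Wang, and S. Xu. Graph sketching against adaptive adversaries applied to the minimum degree algorithm. *FOCS*, 2018.

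J. Good, K. Miller, and A. Dubrawski. Kernel density decision trees. *AAAI Spring Symposium*, 2022.

L. Iosipoi and A. Vakhrushev. SketchBoost: Fast gradient boosted decision tree for multioutput problems. *NeurIPS*, 2022.

A. Joly, P. Geurts, and L. Wehenkel. Random forests with random projections of the output space for high dimensional multi-label classification. *ECML PKDD*, 2014.

J. Klusowski. Sparse learning with CART. *NeurIPS*, 2020.

J. Levatić, M. Ceci, D. Kocev, and S. Džeroski. Semi-supervised classification trees. *Journal of Intelligent Information Systems*, 2017.

G. Louppe. *Understanding Random Forests*. PhD thesis, University of Liège, 2014.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

A. Rubinstein. Hardness of approximate nearest neighbor search. *STOC*, 2018.

M. Tiwari et al. MABSplit: Faster forest training using multi-armed bandits. *NeurIPS*, 2022.

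R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 2005.

## A PROOF OF LEMMA 2

Let $\boldsymbol\mu$ and $\boldsymbol\mu'$ be the means of $\boldsymbol u_i$ over $A$ and $A'$. The $\boldsymbol u_i$ sum to zero over $A_0$, so Cauchy–Schwarz on $A_0\setminus A'$ gives $\|\boldsymbol\mu'\|\le\sqrt{N\cdot N/4}/(3N/4)<1$. Hence $\|\boldsymbol u_i-\boldsymbol\mu'\|\le\ell_i$. From

$$|A|(\boldsymbol\mu-\boldsymbol\mu')=\sum_{i\in A}(\boldsymbol u_i-\boldsymbol\mu')-\sum_{i\in A'}(\boldsymbol u_i-\boldsymbol\mu')$$

we get $\|\boldsymbol\mu-\boldsymbol\mu'\|\le\ell(A\triangle A')/|A|\le4\eta/(3\sqrt t)$.

Write $s=\|\boldsymbol v\|/\sqrt h$, with $\boldsymbol v=\sum_{i\in B}(\boldsymbol u_i-\boldsymbol\mu)$, $a=|A|$, $b=|B|$ and $h=b-b^2/a$. Use primes for the other pair. Then

$$\|\boldsymbol v-\boldsymbol v'\|\le b\|\boldsymbol\mu-\boldsymbol\mu'\|+\ell(B\triangle B')\le4\eta\sqrt t .$$

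Lengths are at least 1, so $|a-a'|\le\eta N$ and $|b-b'|\le\eta t$. Also $b^2\le tN$ and $h\ge t/3$. Therefore

$$|h-h'|\le\frac{b^2|a-a'|}{aa'}+|b-b'|\,\Big|1-\frac{b+b'}{a'}\Big|\le\frac{16}9\eta t+\eta t\le9\eta h .$$

In particular $h'\ge h/2\ge t/6$, and

$$|s-s'|\le\frac{\|\boldsymbol v-\boldsymbol v'\|}{\sqrt{h'}}+s\,\big|\sqrt{h/h'}-1\big|\le10\eta+18\eta s.\qquad\square$$

## B PROOF OF THEOREM 3

Assume $\delta<1/2$. Rubinstein (2018) proves under SETH that there is a $\xi>0$ with the following property. Given $a^1,\dots,a^S$ and $c^1,\dots,c^S$ in $\{\pm1\}^d$, with $d=\Theta(\log S)$, the least Hamming distance $H$ between some $a^i$ and some $c^t$ cannot be approximated within a factor $1+\xi$ in time $O(S^{2-\delta/2})$.

For a small constant $\zeta>0$, Hamming balls of radius $\zeta d$ have at most $\sqrt S$ points. If $H\le\zeta d$, enumerating these balls finds $H$ in time $S^{3/2+o(1)}$. Otherwise it suffices, for small enough $\epsilon$, to estimate

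$$U=\max_{i,t}\|a^i+c^t\|^2=4(d-H)$$

within $O(\epsilon d)$. We do so by distinguishing $U\le(1-3\epsilon)R$ from $U\ge(1+3\epsilon)R$ for each integer $1\le R\le4d$.

Set $a^{S+1}=c^0=c^{S+1}=0$, $P=\lceil S\log S\rceil$ and $\beta=\sqrt{R/P}$, rounded to $O(\log S)$ bits. Create the following labeled samples.

| Samples | Label | Feature 1 | Feature 2 |
|---|---|---|---|
| $i^+$, for $1\le i\le S$ | $(a^i-a^{i+1},\,(-1)^i\beta)$ | $i$ | $1$ |
| $i^-$, for $1\le i\le S$ | $(a^{i+1}-a^i,\,(-1)^i\beta)$ | $i$ | $S+1$ |
| one for each $1\le t\le S+1$ | $(c^t-c^{t-1},\,0)$ | $S+1$ | $t$ |
| $P$ copies | $0$ | $S+1$ | $1$ |
| $P$ copies | $0$ | $S+1$ | $S+1$ |

Suppose the pairs before $i^\pm$ have been removed. The remaining labels sum to zero, apart from a last coordinate of magnitude at most $2\beta$. We compute the gains from Equation 1.

Splitting off the pair $i^\pm$ has gain $(2R/P)(1+o(1))$. Every other split on feature 1 has gain at most $(R/P)(1+o(1))$. A split on feature 2 just above $t$ has $P(1+o(1))$ samples on each side, and its lower side has label sum $(a^i+c^t,O(\beta))$. Its gain is therefore

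$$\frac2P\,(1+o(1))\big(\|a^i+c^t\|^2+o(R)\big).$$

If $U\le(1-3\epsilon)R$, a tree with the relative guarantee must remove all $S$ pairs one at a time, in order. If $U\ge(1+3\epsilon)R$, it cannot. The tree thus distinguishes the two cases. Since $n=O(S\log S)$, an $O(n^{2-\delta})$ algorithm would contradict Rubinstein's bound. $\square$
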